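# Adaptive Multi-Coil MRI with Arbitrary and Mismatched Generative Priors

Claude

*Autonomous unpublished manuscript*

## Abstract

Posterior sampling with a generative prior tolerates distribution shift when the measurements are Gaussian (Jalal et al., 2021). Fourier-sparse images rule out such a theorem for Fourier measurements, and later guarantees have depended on the coherence of the prior. We show that in multi-coil MRI, if k-space is sampled adaptively, assumptions on the prior can be replaced by one condition on the coils. For large $B$, the condition holds with probability $0.99$ for two or more random band-limited coils with $B$ Fourier coefficients each.

Take such coils, any $N$-pixel image of norm at most one, and noise of norm at most $\varepsilon$. Our algorithm has error $O(\varepsilon)$ with high probability, whatever the prior. If the prior gives mass $e^{-H}$ to the $\varepsilon$-ball around the image, and its posteriors can be sampled, the algorithm reads $H+N/B$ k-space locations in expectation, up to logarithmic factors. The first term is the Gaussian rate. Distribution shift can therefore lengthen the scan, but it does not affect the error guarantee. For a fixed number of coils, both terms are optimal in the worst case up to logarithms, while fixed masks and plain posterior sampling are limited to constant acceleration.

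## 1 Introduction

Compressed sensing shortens an MRI scan by replacing measurements with prior knowledge [19]. Generative models [5] can encode far more of this knowledge than sparsity does. They also create a risk: the patient may not resemble the training data, and the prior may fill the unmeasured part of k-space incorrectly.

Jalal, Arvinte, Daras, Price, Dimakis and Tamir [14] found that a prior trained on brains reconstructs knees and abdomens well from multi-coil data. They supported this with two theorems. Under Gaussian measurements, posterior sampling pays for distribution shift with an additive number of extra measurements. Under arbitrary measurements but no shift, it is nearly optimal. The case that matters for MRI, with both shift and Fourier measurements, is covered by neither. They explained why: a sampling mask will usually miss a Fourier-sparse image entirely, so the data cannot correct the prior.

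This counterexample concerns a single coil, whereas their experiments use several. Each coil convolves k-space with its own short filter. An image can be chosen to cancel one filter, but we show that no image can come close to cancelling two random ones. Every reconstruction error is then spread over many k-space locations, and a sparse set of probes can find it.

Finding an error is not enough to correct it, because the uncertainty of the prior may be concentrated in a part of k-space that depends on the image. In this paper we use the probes to decide where to measure next. The resulting scan has a Gaussian-type guarantee for every prior.

### 1.1 Contributions

- We introduce a deterministic *spreading* condition on a coil array, and an adaptive algorithm for arrays that satisfy it. Its error guarantee holds for every bounded image, every prior, and even a heuristic posterior sampler. With an accurate sampler, the expected scan length is linear in $H=\log(1/\text{prior mass near the image})$, plus a probing cost that does not depend on the prior (Theorem 3.1).

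- We prove an uncertainty principle: two or more random band-limited coils are spreading, with parameters that are optimal up to logarithms (Theorem 3.2). For these coils, the Gaussian robustness bound of [14] carries over to MRI, up to logarithmic factors and an additive $N/B$ (Corollary 3.3).

- Spreading is necessary for stable recovery under all priors (Theorem 3.5). For a fixed number of band-limited coils, our scan length is worst-case optimal up to logarithms (Theorem 3.6).

- Our two departures from standard practice are also necessary. With $N_c$ band-limited coils, a fixed mask cannot exceed acceleration $O(N_c)$ in the worst case, even with the correct prior. Under shift, returning a plain posterior sample has the same limit, however the mask is chosen (Theorem 3.7). With two coils and $B=\sqrt N$, these methods need $\Omega(N)$ locations on instances where ours needs $\tilde O(\sqrt N)$.

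### 1.2 Related Work

Posterior sampling from Gaussian measurements was analyzed in [15] and extended to large shifts in [14]. Adcock and Huang [1] treat subsampled orthogonal transforms. Their bound is the log covering number multiplied by the coherence of differences of images in the support of the prior, and this coherence can be as large as $N$. Coherence-type constants also govern recovery with generative networks [3, 4] and optimized sampling densities for general priors [23]. Our bounds contain no such constant. Polynomial-time results are known for sparse and log-concave priors [18, 28], but posterior sampling is intractable in general under cryptographic assumptions [12]. Like the theory in [1, 14, 15], we count measurements and treat the sampler as given.

Chun and Adcock [7] analyze parallel acquisition for sparse signals. Redundancy between neighboring k-space locations underlies GRAPPA [11], and spread-spectrum MRI [22] modulates the image to reduce its coherence with a sparsity basis. The property we need holds for all images at once, so the prior may depend on the coils.

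Posteriors have been used to select measurements in [8, 16, 25]. The benefit of adaptivity has been unclear: the best multi-coil policies learned in [2] were non-adaptive. Held-out random measurements give stopping rules for Gaussian-like designs [21, 27], and stopping times can be calibrated on reference images [29]. Our rule uses only k-space samples of the image being scanned.

We borrow several tools. Spreading is a blockwise form of the uncertainty principles and spread subspaces of [13, 20]. Our clip-and-project iteration is modeled on the construction of Kashin representations by Lyubarskii and Vershynin [20]. We also use length-squared sampling [10], the potential argument for exponential weights [6], and a chaining lemma of Rudelson and Vershynin [24].

## 2 System Model and Algorithm

### 2.1 Multi-coil Magnetic Resonance Imaging

Pixels $u$ and k-space locations $k$ both range over $\Gamma=\mathbb Z_n^d$, and $N=n^d$. The known sensitivity maps form a vector $S(u)=(S_1(u),\dots,S_{N_c}(u))$ at each pixel. As in ESPIRiT [26], we normalize them so that $\|S(u)\|=1$. With $F$ the unitary Fourier transform, the fully sampled data would be

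$$y=Ax^*+w,\qquad Ax=(FS_1x,\dots,FS_{N_c}x).$$

Writing $\dagger$ for the conjugate transpose, we have $A^\dagger A=I$. The noise $w$ is arbitrary but fixed before the scan. Random noise is covered by conditioning on it.

*Reading* location $k$ reveals $y_k=A_kx^*+w_k\in\mathbb C^{N_c}$. The *scan length* $L$ is the number of distinct locations read, and the acceleration is $N/L$. We write $P_T$ for restriction to a set $T$ of locations.

Let $b$ divide $n$, let $B=b^d$, and tile $\Gamma$ by cubes of side $b$, called *blocks*.

**Definition 2.1 (Spreading).** Let $1\le s\le B$ and $0<\beta<1$. The array is *$(B,s,\beta)$-spreading* if

$$\|P_TAx\|^2\le(1-\beta^2)\|x\|^2$$

for every $x\in\mathbb C^N$ and every set $T$ with at most $s$ locations in each block.

For $B=N$, this says that any $s$ missing locations can be filled in stably from all the others. A single coil is never spreading, since $A$ is then unitary.

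**Definition 2.2 (Band-limited arrays).** Let $b\ge2$ and $\Omega=\{0,\dots,b-1\}^d$. The array is *$B$-band-limited* if $S=\tilde S/\|\tilde S\|$, where $\tilde S$ vanishes nowhere and

$$\tilde S_i(u)=\frac1{\sqrt{N_cB}}\sum_{\omega\in\Omega}\xi_{i,\omega}\,e^{2\pi\mathrm i\,\omega\cdot u/n}.$$

It is a *random* $B$-band-limited array if the $\xi_{i,\omega}$ are independent standard complex Gaussians.

### 2.2 Adaptive Posterior Sampling

The algorithm takes a prior $\nu$, a tolerance $\varepsilon$, a failure probability $\delta$, and the parameters $(B,s,\beta)$. Put $r_j=(1-\beta^2/4)^j$, and let $J$ be the least $j\ge0$ with $r_j\le50\varepsilon/\beta^2$. If $J=0$, return $0$. Otherwise set

$$K=\frac Bs,\qquad \gamma=\frac{\beta^4}{19200\,K},\qquad \ell=\Big\lceil4\log\frac{66J}{\beta^4\delta}\Big\rceil .$$

Start from $\hat x=0$ and $\pi=\nu$. For $j=0,\dots,J-1$, run the following *stage* with $r=r_j$ and $Z=150Kr^2$.

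1. **Probe.** Let $v=y-A\hat x$. In each block $g$, read $\lceil2\ell K\rceil$ independent uniform locations, and let $\theta_g$ be the $\ell$-th largest of the observed values $\|v_k\|$. Put $Z_0=B\sum_g\theta_g^2$. If $Z_0>144Kr^2$, abort and return $\hat x$. Otherwise define the *envelope*
$$\rho_k^2=\theta_g^2+(Z-Z_0)/N\quad(k\in g),\qquad\text{so that }\sum_k\rho_k^2=Z.$$

2. **Propose and test.** For $t=1,2,\dots$, draw $x_t\sim\pi$. Then draw a fresh location $k_t$ with $\Pr[k_t=k]=\rho_k^2/Z$, read it, and set
$$q_t(x)=\frac{\|A_{k_t}x-y_{k_t}\|^2}{\rho_{k_t}^2},\qquad z_t=\min\{1,q_t(x_t)\}.$$
Multiply $\pi$ by $e^{-q_t}$ and renormalize. Stop at the first $m$ with $\ell+\sum_{t\le m}z_t\le\gamma m$.

3. **Clip and update.** Let $\operatorname{clip}$ project the entry at each location $k$ onto the ball of radius $\rho_k$ in $\mathbb C^{N_c}$. Set
$$\tilde f=\frac1m\sum_{t=1}^m\operatorname{clip}\big(A(x_t-\hat x)\big),\qquad \hat x\leftarrow\hat x+A^\dagger\tilde f .$$

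Return $\hat x$ after the last stage. As a fallback, if the number of readings, counted with repetition, ever reaches $N$, read everything and return $A^\dagger y$.

The measure $\pi$ carries over between stages. It is always the posterior of $\nu$ under a Gaussian likelihood whose variances are the envelope values. Thus the only operation involving the prior is the one that Langevin dynamics approximates in [14].

Within a stage the test locations are i.i.d., so they can be acquired in batches of doubling size. This at most doubles the number of readings and uses $O(J\log N)$ batches overall.

## 3 Theoretical Results

**Background and notation.** The letters $c,C$ denote positive constants that depend only on $d$. Let $\mathbb B(x,\varepsilon)$ be the closed $\ell_2$ ball. We measure how well $\nu$ anticipates an image by

$$H_\varepsilon(x)=\log\frac1{\nu(\mathbb B(x,\varepsilon))}.$$

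Following [14, 15], $\operatorname{Cov}_{\varepsilon,\delta}(\mu)$ is the least number of $\varepsilon$-balls whose union has $\mu$-mass at least $1-\delta$. We write $(\delta,\alpha)\text{-}\mathcal W_\infty(\mu,\nu)<\varepsilon$ if

$$\mu=(1-\delta)\mu'+\delta\mu'',\qquad \nu=(1-\alpha)\nu'+\alpha\nu''$$

for distributions with $\mathcal W_\infty(\mu',\nu')<\varepsilon$. The overlap $1-\alpha$ may be exponentially small. All proofs are in Appendix A.

**Robustness under multi-coil measurements.** Our main result separates accuracy, which depends only on the coils, from scan length, which depends on the prior.

**Theorem 3.1.** *Let the array be $(B,s,\beta)$-spreading, let $\nu$ be any distribution on $\mathbb C^N$, and let $\varepsilon,\delta\in(0,1/4]$. Fix any $x^*$ and $w$ with $\|x^*\|\le1$ and $\|w\|\le\varepsilon$.*

*(a) With probability at least $1-\delta$, the algorithm returns $\hat x$ with $\|\hat x-x^*\|\le50\varepsilon/\beta^2$. This remains true if each $x_t$ is chosen arbitrarily before $k_t$ is drawn.*

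*(b) Suppose that, given the past, each $x_t$ has a law within total variation distance $\gamma/4$ of $\pi$. Then*

$$\mathbb E L\le \frac{C}{\beta^{7}}\left(\frac Bs\,H_\varepsilon(x^*)+\frac Ns\,\log\frac1\varepsilon\,\log\frac{\log(1/\varepsilon)}\delta\right).$$

The theorem is strongest when $s$ is close to $B$. Two coils are enough for this.

**Theorem 3.2.** *For every $N_c\ge2$ and $1\le s\le B$, a random $B$-band-limited array is $(B,s,1/3)$-spreading with probability at least $1-Cs\log^8(B)/B$.*

This bound depends on neither $N$ nor $N_c$. Together the two theorems give an MRI counterpart of [14, Theorem 3.3].

**Corollary 3.3.** *Let $N_c\ge2$ and $B\ge C$. With probability at least $0.99$, a random $B$-band-limited array has the following property for all $\mu,\nu,\alpha$ and all $\varepsilon,\delta\in(0,1/4]$.*

*Suppose $\mu$ is supported in the unit ball, $(\delta,\alpha)\text{-}\mathcal W_\infty(\mu,\nu)<\varepsilon/3$, $\|w\|\le\varepsilon$, and the sampler is as in Theorem 3.1(b). Then for every $x^*$ in the unit ball, the error is at most $450\varepsilon$ with probability at least $1-\delta$. For all $x^*$ outside a set of $\mu$-mass at most $3\delta$,*

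$$\mathbb EL\le C\log^8(B)\left(\log\operatorname{Cov}_{\varepsilon/3,\delta}(\mu)+\log\frac1{1-\alpha}+\frac NB\log\frac1\varepsilon\,\log\frac{\log(1/\varepsilon)}\delta\right).$$

**Arbitrary smooth coils.** Theorem 3.1 needs no randomness in the coils. For smooth maps, its hypothesis follows from the ability to fill in a few missing locations.

**Proposition 3.4.** *Suppose $\|S(u)-S(u')\|\le\Lambda\operatorname{dist}(u,u')/n$ for the Euclidean distance on the torus $\Gamma$. Suppose also that the array is $(N,s,\beta)$-spreading with $s\ge2^d$. Then it is $(b^d,\lfloor s/2^d\rfloor,\beta/2)$-spreading for every divisor $b$ of $n$ with $b\ge2\sqrt d\,\Lambda/\beta^2$.*

There is a converse. A *scheme* is any adaptive randomized procedure that knows the prior and has unlimited computation.

**Theorem 3.5.** *Suppose the array is not $(N,s,\beta)$-spreading. Then there are a prior $\nu$ on unit vectors, with $H_\varepsilon\le\log(2N)$ on its support, and a noise process with $\|w\|<\beta$, for which the following holds. Any scheme with error less than $1$ with probability at least $3/4$ for $x^*\sim\nu$ has $\mathbb EL\ge N/(64s)$.*

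For one coil we may take $s=1$, which recovers the obstruction in [14].

**Near-optimality of the scan length.** For a fixed number of coils, both terms in our bound are needed. So is the factor $\log(1/\varepsilon)$.

**Theorem 3.6.** *Let the array be $B$-band-limited with $2b\mid n$. Let $\varepsilon\le10^{-3}$ and $H\ge C\log N$. There is a prior $\nu$ on the unit ball, with $H_\varepsilon\le H$ on its support, for which the following holds. Any scheme with error at most $450\varepsilon$ with probability at least $3/4$, for $x^*\sim\nu$ and $w=0$, has*

$$\mathbb EL\ge c\left(\frac{\min\{H,N\}}{N_c}+\frac NB\right).$$

*If moreover $\varepsilon\le10^{-7}$, $N\ge CB/\varepsilon$ and $H\ge C\varepsilon^{-1}\log N$, the same holds with $N/B$ replaced by $\min\big\{\frac NB\frac{\log(1/\varepsilon)}{\log B},\frac N{N_c}\big\}$.*

**Fixed masks and plain posterior sampling.** The method of [14] fixes a mask and returns a posterior sample. Neither choice can give a guarantee like Corollary 3.3.

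**Theorem 3.7.** *Let the array be $B$-band-limited with $2b\mid n$, let $L\le N/(2^{d+2}N_c)$, and let $\varepsilon,\tau\in(0,1]$.*

*(a) There is a prior $\nu$ on unit vectors, with $H_\varepsilon\le2B\log(3/\varepsilon)+\log N$ on its support, for which the following holds. For $x^*\sim\nu$, $w=0$ and any mask of $L$ locations independent of $x^*$, every estimator has error at least $1/2$ with probability at least $1/3$.*

*(b) For $x^*=0$ there is a prior $\nu$ with $H_\varepsilon(x^*)\le2B\log(3/\tau)+5$ for which the following holds. For every set $T$ of $L$ locations, all data $y$, and all variances $\tau_k^2\ge\tau^2$, the posterior*

$$\nu(dx\mid y)\propto\nu(dx)\exp\Big(-\sum_{k\in T}\|A_kx-y_k\|^2/\tau_k^2\Big)$$

*puts mass at least $0.9$ on images at distance $1$ from $x^*$.*

Take two random coils, $B=\sqrt N$, and $\varepsilon,\tau$ polynomially small in $N$. Theorems 3.1 and 3.2 then solve both instances with $\tilde O(\sqrt N)$ locations.

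**Remark on combining these results.** For a smooth array, let $s_\beta$ be the largest $s$ for which it is $(N,s,\beta)$-spreading. Suppose $s_\beta\ge2^d$, and take $b$ as in Proposition 3.4. Whenever $H_\varepsilon(x^*)\le N/b^d$, we achieve acceleration of order $s_\beta$, up to logarithms and powers of $\beta$, with error at most $200\varepsilon/\beta^2$. By Theorem 3.5, acceleration above $64(s_\beta+1)$ forces noise amplification above $1/\beta$ for some prior with $H_\varepsilon\le\log(2N)$. In this sense, the number of missing locations that the coils can repair on their own determines the acceleration available to all low-entropy priors.

## 4 Limitations

We report no experiments. The constants and the power of $\log B$ are far too large to predict clinical acceleration factors. We assume exact sensitivity maps, and random band-limited maps are an idealization of physical coils. The guarantee is in $\ell_2$, so it does not protect features whose norm is below the error bound.

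The bound on scan length needs an accurate posterior sampler, including on out-of-distribution data. We do not show that Langevin dynamics with a learned score provides one. The error guarantee does not need it.

Our upper bound does not improve as coils are added, so it can exceed the lower bound by a factor of $N_c$ in addition to the logarithms. The proof of Theorem 3.1 also applies when $y_k$ is an entire readout line. It then counts lines, and is useful only while $H_\varepsilon$ is smaller than their number.

## 5 Conclusions

With spreading coils and adaptive sampling, the Fourier-sparse obstruction to robust MRI disappears. An arbitrary generative prior can then shorten the scan according to the mass it places near the true image. The same measurements test its proposals, so the error guarantee survives a wrong prior. It remains open whether the prior-dependent part of the scan length can be divided by the number of coils.

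## A Appendix: Theory

### A.1 Proof of Theorem 3.1

We analyze the algorithm without its fallback. If the fallback is triggered, the error is $\|A^\dagger w\|\le\varepsilon$, and $L=N$ is at most the number of readings already made. So it suffices to control the stages that end, and to count readings with repetition.

In every stage,

$$r>50\varepsilon/\beta^2,\qquad \gamma Z=\beta^4r^2/128>16\varepsilon^2. \tag{1}$$

The next three lemmas concern one stage, conditionally on everything before it. Write $v_g$ for the restriction of $v=y-A\hat x$ to block $g$. Call $g$ *bad* if more than $s$ of its locations have $\|v_k\|>\theta_g$.

**Lemma A.1 (Probes).** *If $\|v\|\le2r$, then with probability at least $1-64\beta^{-4}e^{-\ell/4}-2^{-\ell}$,*

$$\sum_{g\text{ bad}}\|v_g\|^2\le\beta^4r^2/16\qquad\text{and}\qquad Z_0\le144Kr^2 .$$

*Proof.* In block $g$, fix a set of $s$ locations with the largest values of $\|v_k\|$. If $g$ is bad, all of these values exceed $\theta_g$, so fewer than $\ell$ probes landed in the set. The number landing there is binomial with mean at least $2\ell$. By the Chernoff bound, $g$ is bad with probability at most $e^{-\ell/4}$. The expected energy in bad blocks is therefore at most $4r^2e^{-\ell/4}$, and Markov's inequality gives the first claim.

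Blocks with $v_g=0$ have $\theta_g=0$. For the others put $X_g=B\theta_g^2/\|v_g\|^2$. One probe has $B\|v_k\|^2>\lambda\|v_g\|^2$ with probability at most $1/\lambda$. There are at most $3\ell K$ probes, so a union bound over $\ell$-subsets gives

$$\Pr[X_g>\lambda]\le(3eK/\lambda)^\ell\le(9K/\lambda)^\ell .$$

Integrating, $\mathbb E(X_g-18K)_+\le18K\,2^{-\ell}$. Also,

$$Z_0\le18K\|v\|^2+\sum_g(X_g-18K)_+\|v_g\|^2 .$$

The last sum exceeds $18K\|v\|^2$ with probability at most $2^{-\ell}$. Otherwise $Z_0\le36K\|v\|^2\le144Kr^2$. ∎

**Lemma A.2 (Tests).** *Condition also on the probes, and let $f=\operatorname{clip}(v)$. For any proposals, the probability that step 2 ends and $\|\tilde f-f\|>\beta^2r/4$ is at most $e^{-\ell}$.*

*Proof.* Let $D(x)=\sum_k\min\{\|A_kx-y_k\|^2,\rho_k^2\}$. Given the past and $x_t$, the variable $z_t\in[0,1]$ has mean $D(x_t)/Z$. Since $e^{-z}\le1-z/2$ on $[0,1]$, the process

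$$\exp\Big(\sum_{t\le m}\big(D(x_t)/(2Z)-z_t\big)\Big)$$

is a nonnegative supermartingale. By Ville's inequality, it stays below $e^\ell$ for all $m$ with probability at least $1-e^{-\ell}$. On this event, the stopping rule gives $\frac1m\sum_tD(x_t)\le2\gamma Z$.

Projection onto a ball of radius $\rho_k$ is $1$-Lipschitz, and its range has diameter $2\rho_k$. Moreover $A(x_t-\hat x)-v=Ax_t-y$. Hence $\|\operatorname{clip}(A(x_t-\hat x))-f\|^2\le4D(x_t)$. By convexity and (1),

$$\|\tilde f-f\|^2\le8\gamma Z=\beta^4r^2/16 .\qquad∎$$

**Lemma A.3 (Contraction).** *Suppose $\|x^*-\hat x\|\le r$, the conclusions of Lemma A.1 hold, and $\|\tilde f-f\|\le\beta^2r/4$. Then the updated estimate is within $(1-\beta^2/4)r$ of $x^*$.*

*Proof.* Since $x^*-\hat x=A^\dagger(v-w)$, the new error is

$$A^\dagger(v-f)+A^\dagger(f-\tilde f)-A^\dagger w .$$

Let $T$ consist of the locations in good blocks with $\|v_k\|>\rho_k$. As $\rho_k\ge\theta_g$, it has at most $s$ locations per block. The vector $v-f$ vanishes outside $T$ and the bad blocks, and $\|v_k-f_k\|\le\|v_k\|$ everywhere. Its part on the bad blocks has norm at most $\beta^2r/4$.

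For the part on $T$, we use $\|A^\dagger P_T\|=\|P_TA\|\le\sqrt{1-\beta^2}$ twice:

$$\|A^\dagger P_T(v-f)\|\le\sqrt{1-\beta^2}\,\|P_Tv\|\le(1-\beta^2)r+\varepsilon .$$

The new error is thus at most $(1-\beta^2/2)r+2\varepsilon$. By (1), this is at most $(1-\beta^2/4)r$. ∎

*Proof of part (a).* Initially $\|x^*-\hat x\|\le r_0$. If $\|x^*-\hat x\|\le r_j$ at the start of stage $j$, then $\|v\|\le r_j+\varepsilon\le2r_j$. By the three lemmas, the probability that this stage aborts, or ends with error above $r_{j+1}$, is at most $66\beta^{-4}e^{-\ell/4}\le\delta/J$. A union bound over the stages completes the proof. ∎

*Proof of part (b).* Write $H=H_\varepsilon(x^*)$ and assume it is finite. Number the tests consecutively across all stages. Fix an integer $M$, and let $m$ be the smaller of $M$ and the total number of tests. Whether test $t$ takes place is determined before $x_t$ and $k_t$ are drawn.

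A stage that has performed $m'\ge1$ tests did not stop after $m'-1$ of them. So $\gamma m'$ is at most $\ell+1$ plus the sum of its values $z_t$. Adding over stages,

$$\gamma m\le J(\ell+1)+\sum_{t\le m}z_t. \tag{2}$$

Let $W_t=\int\exp(-\sum_{i\le t}q_i)\,d\nu$, and let $\pi_{t-1}$ be the value of $\pi$ before test $t$. Then

$$\log\frac{W_{t-1}}{W_t}=-\log\int e^{-q_t}d\pi_{t-1}\ge\int(1-e^{-q_t})\,d\pi_{t-1}\ge\frac12\int\min\{1,q_t\}\,d\pi_{t-1}.$$

Given the past, $x_t$ is independent of $k_t$, and its law is within $\gamma/4$ of $\pi_{t-1}$. Summing over $t$ and taking expectations,

$$\mathbb E\sum_{t\le m}z_t\le2\,\mathbb E\log\frac1{W_m}+\frac\gamma4\,\mathbb Em. \tag{3}$$

Let $\nu^*$ be $\nu$ conditioned on $\mathbb B(x^*,\varepsilon)$. By Jensen's inequality,

$$\log\frac1{W_m}\le H+\sum_{t\le m}\int q_t\,d\nu^* .$$

The sampling probabilities cancel the weights in $q_t$. So, given the past, the $t$-th summand has mean

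$$\frac1Z\int\|Ax-y\|^2\,d\nu^*(x)\le\frac{4\varepsilon^2}Z\le\frac\gamma4,$$

where the last step uses (1). Substituting into (3) gives $\mathbb E\sum_{t\le m}z_t\le2H+\frac{3\gamma}4\mathbb Em$. With (2), this yields

$$\mathbb Em\le\frac4\gamma\big(2H+J(\ell+1)\big).$$

Let $M\to\infty$. The probes add at most $3J\ell N/s$ readings. The theorem follows because $K\le N/s$, $J\le C\beta^{-2}\log(1/\varepsilon)$ and $\ell\le C\beta^{-1}\log(\log(1/\varepsilon)/\delta)$. ∎

### A.2 Proof of Theorem 3.2

We may assume $2s\le B$, as the claim is otherwise vacuous. For a $B\times B$ matrix $M$, let $\|M\|_{(2s)}$ be the largest operator norm of a principal submatrix of size at most $2s$. We use the following special case of a lemma of Rudelson and Vershynin.

**Lemma A.4** ([24]; see [9, Lemma 12.36]). *Let $\chi_1,\dots,\chi_B\in\mathbb C^B$ have entries of modulus one and satisfy $\sum_j\chi_j\chi_j^\dagger=BI$. For independent uniform signs $\sigma_j$,*

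$$\mathbb E\Big\|\frac1B\sum_j\sigma_j\chi_j\chi_j^\dagger\Big\|_{(2s)}\le C\sqrt{s/B}\,\log^2B .$$

Symmetrization, the contraction principle and Kahane's inequality [17] then give, for independent centered complex variables $\zeta_j$,

$$\mathbb E\Big\|\frac1B\sum_j\zeta_j\chi_j\chi_j^\dagger\Big\|_{(2s)}^2\le C\,\frac sB\,\log^4(B)\;\mathbb E\max_j|\zeta_j|^2. \tag{4}$$

Let $a=(a_k)$, with $a_k\in\mathbb C^{N_c}$, be supported on at most $s$ locations per block. Let $\check a$ be its inverse Fourier transform, and put $\Pi(u)=S(u)S(u)^\dagger$. Then

$$\|A^\dagger a\|^2=\sum_u\check a(u)^\dagger\,\Pi(u)\,\check a(u). \tag{5}$$

By duality, it suffices to bound this by $\frac89\|a\|^2$ for all such $a$.

**A band-limited majorant.** Put $t=\|\tilde S(u)\|^2$ and

$$Q(u)=\big((1-t)I+\tilde S(u)\tilde S(u)^\dagger\big)^2=\Pi+(1-t)^2(I-\Pi)\succeq\Pi .$$

The variable $t$ is an average of $N_c$ independent standard exponentials. It is independent of $S(u)$, which is uniform on the sphere. Hence $\mathbb EQ(u)=\kappa I$ with

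$$\kappa=\frac1{N_c}+\frac1{N_c}\Big(1-\frac1{N_c}\Big)\le\frac34 .$$

Let $E(u)=Q(u)-\kappa I$, and split $a=\sum_ga_g$ into blocks. By (5),

$$\|A^\dagger a\|^2\le\frac34\|a\|^2+\sum_{g,g'}|I_{g,g'}|,\qquad I_{g,g'}=\sum_u\check a_g(u)^\dagger E(u)\,\check a_{g'}(u).$$

All frequencies of $E$ lie in $[-2(b-1),2(b-1)]^d$. So for each $g$, there are at most $5^d$ blocks $g'$ for which $I_{g,g'}$ can be nonzero.

**Independence on coarse grids.** Split the pixels into the $N/B$ grids $\{u_j=u_0+(n/b)j:\ j\in\mathbb Z_b^d\}$. On one grid, the values of $\sqrt{N_c}\,\tilde S_i$ are a unitary transform of $(\xi_{i,\omega})_\omega$. Therefore the matrices $E(u_j)$ are independent. With $\chi_j=(e^{-2\pi\mathrm i\,\omega\cdot j/b})_{\omega\in\mathbb Z_b^d}$, define

$$Y_{ii'}(u_0)=\Big\|\frac1B\sum_jE_{ii'}(u_j)\chi_j\chi_j^\dagger\Big\|_{(2s)},\qquad \Delta=\frac BN\sum_{u_0}\Big(\sum_{i,i'}Y_{ii'}(u_0)^2\Big)^{1/2}.$$

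The locations in a block are distinct modulo $b$. So the $i$-th coil component of $\check a_g(u_j)$ equals $N^{-1/2}\chi_j^\dagger p_{g,i}$, for $s$-sparse vectors $p_{g,i}\in\mathbb C^B$ that depend on $u_0$ and satisfy $\sum_i\|p_{g,i}\|^2=\|a_g\|^2$. The contribution of this grid to $I_{g,g'}$ has modulus at most

$$\frac BN\sum_{i,i'}Y_{ii'}(u_0)\,\|p_{g,i}\|\,\|p_{g',i'}\|.$$

By Cauchy–Schwarz, $|I_{g,g'}|\le\Delta\|a_g\|\|a_{g'}\|$. Thus, simultaneously for all admissible $a$,

$$\|A^\dagger a\|^2\le\big(\tfrac34+5^d\Delta\big)\|a\|^2. \tag{6}$$

**Bounding $\Delta$.** We have $|Q_{ii'}|\le|S_i||S_{i'}|+(1-t)^2$. For integers $p\ge2$, a uniform unit vector satisfies $\mathbb E|S_i|^{2p}\le p!/N_c^p$. Bernstein's inequality gives $\|1-t\|_{L_{2p}}\le Cp/\sqrt{N_c}$. Hence $\|E_{ii'}(u)\|_{L_p}\le Cp^2/N_c$. Taking $p=2+\lceil\log B\rceil$,

$$\mathbb E\max_j|E_{ii'}(u_j)|^2\le C\log^4(B)/N_c^2 .$$

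Apply (4), sum over the $N_c^2$ pairs $(i,i')$, and use Jensen's inequality for the average over $u_0$. This gives $\mathbb E\Delta^2\le Cs\log^8(B)/B$. By Markov's inequality, $5^d\Delta\le5/36$ with the claimed probability. The factor in (6) is then at most $8/9$. ∎

### A.3 Proof of Corollary 3.3

Apply Theorem 3.2 with $s=\lfloor cB/\log^8B\rfloor$, and then Theorem 3.1. It remains to bound $H_\varepsilon(x^*)$.

Take $m=\operatorname{Cov}_{\varepsilon/3,\delta}(\mu)$ balls of radius $\varepsilon/3$ that cover $\mu$-mass at least $1-\delta$. Call a ball *light* if its $\mu'$-mass is below $\delta/m$. The union of the light balls has $\mu$-mass at most $2\delta$. So, outside a set of $\mu$-mass at most $3\delta$, the image $x^*$ lies in a ball that is not light.

By the coupling between $\mu'$ and $\nu'$, the concentric ball of radius $2\varepsilon/3$ has $\nu'$-mass at least $\delta/m$. It is contained in $\mathbb B(x^*,\varepsilon)$, so

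$$H_\varepsilon(x^*)\le\log m+\log\frac1{1-\alpha}+\log\frac1\delta .$$

The last term is absorbed by the probing cost. ∎

### A.4 Proof of Proposition 3.4

Let $\varphi$ be the unit vector supported on $\{0,\dots,b-1\}^d$ and proportional there to $\prod_l\sin(\pi(k_l+1)/(b+1))$. Shifting $\varphi$ by one step along an axis changes it by at most $2\sin(\pi/(2b+2))\le\pi/b$ in norm. Also $|e^{2\pi\mathrm it}-1|\ge4|t|$ for $|t|\le1/2$. By Parseval's identity and Cauchy–Schwarz, the probability vector $|\check\varphi|^2$ satisfies

$$\sum_u|\check\varphi(u)|^2\,\frac{\operatorname{dist}(u,0)}n\le\frac{\pi\sqrt d}{4b}.$$

Since $\|\Pi(u)-\Pi(u')\|\le\|S(u)-S(u')\|$, the convolution $\bar\Pi=\Pi*|\check\varphi|^2$ is within $\pi\beta^2/8<3\beta^2/4$ of $\Pi$ at every pixel.

Let $a$ have at most $\lfloor s/2^d\rfloor$ nonzero locations per block, and put $a^\omega_k=\varphi(k-\omega)a_k$ for $\omega\in\Gamma$. Each $a^\omega$ meets at most $2^d$ blocks, so it has at most $s$ nonzero locations. Also $\sum_\omega\|a^\omega\|^2=\|a\|^2$. Expanding (5) in frequencies gives

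$$\sum_u\check a(u)^\dagger\,\bar\Pi(u)\,\check a(u)=\sum_\omega\|A^\dagger a^\omega\|^2\le(1-\beta^2)\|a\|^2 .$$

Replacing $\bar\Pi$ by $\Pi$ yields $\|A^\dagger a\|^2\le(1-\beta^2/4)\|a\|^2$. ∎

### A.5 Proof of Theorem 3.5

There are a unit vector $v$ and a set $T$ with $|T|\le s$ and $\|P_{T^c}Av\|<\beta$. The modulation $v_\omega(u)=e^{2\pi\mathrm i\,\omega\cdot u/n}v(u)$ shifts $Av$ by $\omega$. Let $x^*=\pm v_\omega$, with $\omega$ and the sign uniform and independent. Let the noise cancel $Ax^*$ outside $T+\omega$.

Fix the scheme's random choices and run it on all-zero data. Its first $m=\lfloor N/(8s)\rfloor$ locations meet $T+\omega$ with probability at most $1/8$. If they do not, and the scheme stops within $m$ locations, its output does not depend on the sign. That output is at distance at least $1$ from one of $\pm v_\omega$.

The success probability is therefore at most $1/2+1/8+\Pr[L>m]$. Hence $\Pr[L>m]\ge1/8$, and $\mathbb EL\ge(m+1)/8\ge N/(64s)$. ∎

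### A.6 Proof of Theorem 3.6

We first record three facts, which are also used in Section A.7.

**Cells.** Tile $\Gamma$ by $G=N/(2^dB)$ cubes of side $2b$, called *cells*. For the cell $g$ with corner $\omega$, let $V_g$ consist of the images $u\mapsto\|\tilde S(u)\|\,p(u)$, where $p$ has frequencies in $\omega+\Omega$. Then $\dim V_g=B$. For $x\in V_g$ we have $S_ix=\tilde S_ip$, so $Ax$ is supported in $g$. In particular, the spaces $V_g$ are orthogonal.

**Caps.** For $\eta\le1$, the unit sphere of $\mathbb C^m$ has an $\eta$-net of size at most $(3/\eta)^{2m}$. So every cap of radius $\eta$ has measure at least $(\eta/3)^{2m}$.

**Reflection.** Let $x^*$ be a random unit vector, written as an orthogonal sum of an observed part and a hidden part. Suppose the observed part has mean squared norm at most $1/4$, and negating the hidden part preserves the joint law of the image and the data. By Markov's inequality, the hidden part has norm at least $1/2$ with probability at least $2/3$. Any estimate is then at distance at least $1/2$ from one of the two reflections. So its error is at least $1/2$ with probability at least $1/3$.

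It suffices to give a separate prior for each term of the lower bound.

*The term $N/B$.* Repeat the proof of Theorem 3.5 with $v\in V_g$ and $T=g$. The noise is then zero, and $\mathbb EL\ge G/64$.

*The term $\min\{H,N\}/N_c$.* Let $m=\min\{N,\lfloor H/17\rfloor\}$. Let $\nu$ be uniform on the sphere of radius $1000\varepsilon$ in an $m$-dimensional subspace. On its support, $H_\varepsilon\le2m\log3000\le H$.

Truncate the scheme after $\lfloor m/(4N_c)\rfloor$ locations, so that it sees at most $m/4$ linear functionals. Orthonormalize these in order, and add further ones to make exactly $\lfloor m/4\rfloor$. By unitary invariance, their values have the same joint law as fixed coordinates of $x^*$, and the remaining component is conditionally uniform on a sphere. By reflection, the truncated scheme has error at least $500\varepsilon$ with probability at least $1/3$. The original scheme must therefore pass the truncation point with probability at least $1/12$. This gives $\mathbb EL\ge m/(48N_c)$.

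*The factor $\log(1/\varepsilon)$.* Let $q\ge0$ be the largest integer with $(2^dB)^q\le1/\varepsilon$ and $qN_c<B$. Then

$$q+1\ge\min\Big\{\frac{\log(1/\varepsilon)}{\log(2^dB)},\ \frac B{N_c}\Big\}.$$

So it suffices to prove $\mathbb EL\ge cG(q+1)$. The case $q=0$ is covered above, and we assume $q\ge1$.

Let $P=\binom{2^dB}{q}\le1/\varepsilon$ and $m=256P$. The hypothesis on $N$ gives $m\le G/8$. For each cell $g$ and each $q$-subset $T$ of it, choose a unit vector $v_{g,T}\in V_g$ with $P_TAv_{g,T}=0$. This is possible because $qN_c<B$.

Independently, make each cell *active* with probability $m/G$. An active cell contributes $\pm v_{g,T}/\sqrt{2m}$ to $x^*$, with $T$ and the sign uniform. More than $2m$ cells are active with probability at most $e^{-m/3}$. Let $\nu$ be the law of $x^*$ conditioned on at most $2m$ being active. It is supported in the unit ball. Each of its atoms has mass at least

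$$\Big(\frac m{2PG}\Big)^{2m}\Big(1-\frac mG\Big)^G\ge(eN)^{-2m},$$

so $H_\varepsilon\le C\varepsilon^{-1}\log N\le H$.

Work first with the unconditioned law, and truncate the scheme after $\lfloor Gq/2\rfloor$ locations. Call a cell *quiet* if at most $q$ of its locations were read and all returned zero. With probability at least $1-e^{-m/3}$, at least $G/2-2m\ge G/4$ cells are quiet.

Given the scheme's random choices and readings, the cells remain independent, since each reading constrains only one cell. In a quiet cell, take a $q$-subset $T$ containing the locations read. Each of $\pm v_{g,T}/\sqrt{2m}$ has conditional probability at least $m/(2PG)=128/G$. One of them is at distance at least $1/\sqrt{2m}$ from the projection of $\hat x$ onto $V_g$.

With at least $G/4$ quiet cells, the expected number that incur such an error is at least $32$. By the Chernoff bound, at least $16$ do so with probability at least $1-e^{-4}$. In that case,

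$$\|\hat x-x^*\|^2\ge\frac{16}{2m}\ge\frac\varepsilon{32}>(450\varepsilon)^2 .$$

Under $\nu$, the truncated scheme thus fails with probability at least $1-e^{-4}-2e^{-m/3}>0.9$. The original scheme must pass the truncation point with probability at least $0.65$. Hence $\mathbb EL\ge Gq/4$. ∎

### A.7 Proof of Theorem 3.7

Let $\nu_1$ choose a uniform cell $g$ and then a uniform unit vector in $V_g$. By the cap bound, $H_\varepsilon\le2B\log(3/\varepsilon)+\log N$ on its support. For a set $T$ of $L$ locations, let $R_g$ be the rank of $P_TA$ on $V_g$. Only locations in $g$ contribute to $R_g$, so

$$\frac1G\sum_gR_g\le\frac{N_cL}G\le\frac B4. \tag{7}$$

*(a)* Take $\nu=\nu_1$ and condition on the mask. Let the hidden part of $x^*$ be its projection onto $V_g\cap\ker P_TA$. By (7), the observed part has mean squared norm at most $1/4$. The reflection argument applies.

*(b)* Let $\nu$ put mass $p=(\tau/3)^{2B}/100$ at $0$ and distribute the rest according to $\nu_1$. Then $H_\varepsilon(0)\le2B\log(3/\tau)+5$.

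Put $\Phi(x)=\sum_{k\in T}\|A_kx\|^2/\tau_k^2$. The likelihood of $x$ relative to that of $0$ is $e^{-\Phi(x)+\lambda(x)}$, where $\lambda$ is real-linear. Since $\nu_1$ is symmetric and $\cosh\ge1$, the posterior odds of the unit sphere against $0$ are at least

$$\frac{1-p}p\int e^{-\Phi}\,d\nu_1 .$$

By (7), at least $3/4$ of the cells have $R_g<B$. Each of these contains a unit vector $v\in V_g$ with $P_TAv=0$. For $\|x-v\|\le\tau$ we have $\Phi(x)\le\|A(x-v)\|^2/\tau^2\le1$. By the cap bound, the odds are at least

$$\frac{1-p}p\cdot\frac34\cdot\frac{(\tau/3)^{2B}}e\ge\frac{99\cdot3}{4e}>27 .$$

The posterior therefore puts mass more than $0.9$ on the unit sphere. ∎
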